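# Age of Information with Power Constraints: How Far Channel Prediction Can Beat the LP Bound in Markov and I.I.D. Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work is motivated by the use of channel prediction in networks of power-limited sensors. Tang, Wang, Song and Song gave a linear programming (LP) lower bound on the average Age of Information (AoI) under per-sensor power constraints and a bandwidth constraint. Their bound applies to schedulers that cannot see future channel states. We ask how far below it a scheduler with perfect prediction can go. Over finite-state ergodic Markov channels with any number of states, the supremum of the improvement factor is an explicit constant $C^*\approx2.795$. This holds for every network size and bandwidth, and one slot of lookahead suffices to approach it. We also find the exact factor when the LP is given $\beta$ times the power and bandwidth. For channels that are i.i.d. over time, the factor is at most $5/4$ for every fading law, and a single-sensor example exceeds $1.12$.

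## I. Introduction

A sensor with a small power budget must choose between updating now and waiting for a cheaper channel. Tang et al. [1] studied this choice for $N$ sensors that share $M$ transmissions per slot over multi-state Markov channels. They relaxed the bandwidth constraint to a time average and solved the relaxed problem by linear programming. Its value $\mathrm{AoI}_{\rm LB}$ is the benchmark for their truncated policy.

No better scheduling rule can pass this benchmark unless it uses information about the future. With such information, a sensor can wait for a cheap slot, or update just before a long fade. Since the power levels and fade lengths are arbitrary, it is not evident that the resulting gain is bounded.

Our contributions are the following.

- We show that no predictive scheduler has average AoI below $\mathrm{AoI}_{\rm LB}/C^*$, where $C^*\approx2.795$. For every $N$ and $M$, this is approached with one slot of lookahead on ergodic Markov channels with sufficiently many states. We obtain the corresponding sharp constant $C(\beta)$ for every scaling $\beta>0$ of the LP's resources.
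- We compare the two kinds of scheduler when both obey the per-slot bandwidth limit. The worst-case gain then lies between $C^*$ and $\min\{2+\sqrt3,\ C^*(1+6/\sqrt M)\}$, so it tends to $C^*$ as $M$ grows.
- For i.i.d. channels, we show that prediction lowers the AoI at most 20% below $\mathrm{AoI}_{\rm LB}$. The factor $5/4$ cannot be replaced by $1.12$, even for one sensor. We do not determine the exact i.i.d. constant.

Section II reviews earlier work and Section III gives the model. Sections IV and V treat Markov and i.i.d. channels, and Section VI concludes.

*Notations:* We write $a^+=\max\{a,0\}$. The $k$-fold convolution of $f$ is $f^{*k}$, its reflection is $\tilde f(a)=f(-a)$, and its $L^2$ norm is $\|f\|$.

## II. Related Work

The model was introduced for i.i.d. channels in [2] and extended to Markov channels in [1]. Later work on weakly coupled systems, such as [3], [4], constructs non-anticipative policies that approach relaxed bounds from above. It does not address how far such bounds can be beaten.

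Stationary randomized policies have factor-two guarantees in several i.i.d. models [5], [6]. The underlying inequality, that update rate $r$ forces age at least $(1/r+1)/2$, does not use causality. In the present model it bounds the i.i.d. prediction gain by 2, which is the best earlier bound that we know. That argument does not extend to channels with memory.

Another line of work compares online and offline policies for the *sum* of age and transmission cost at one source. Saurav and Vaze [7] consider random packet arrivals. Tseng and Hsu [8] and Liu et al. [9] consider adversarial ON/OFF channels, and [9] obtains ratio 3. Hsu and Tseng [10] allow varying costs in an adversarial model and obtain a ratio that grows linearly with the cost range. A guarantee on the sum allows the online policy to spend more power than the offline one. Our bounds with $\beta=1$ preserve each sensor's budget and do not depend on the range of the power levels.

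Several of our tools are standard. Rounding with one uniform offset is systematic sampling [11]. It appears in this online literature, as does the covering inequality of Appendix B [8]–[10]. Lemma 1 is an instance of the Wiener–Hopf factorization for random walks [12]. The comparison with a clairvoyant follows the tradition of prophet inequalities [13], and using dual prices to build hard instances is in the spirit of [14]. Lemma 3 is a weighted harmonic-mean inequality of Hardy–Knopp type.

## III. System Model and Problem Formulation

### A. Network Model

There are $N$ sensors and an integer bandwidth $1\le M\le N$. The channel states $q_n(t)\in\{1,\dots,Q\}$ form independent ergodic Markov chains with known laws. A transmission in state $q$ uses power $\omega(q)>0$ and always succeeds. Let $u_n(t)\in\{0,1\}$ indicate that sensor $n$ transmits in slot $t$. Given budgets $\mathcal E_n>0$, the constraints are

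$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^Tu_n(t)\,\omega(q_n(t))\le\mathcal E_n\quad\text{for all }n,\tag{1}$$

$$\sum_{n=1}^Nu_n(t)\le M\quad\text{for all }t.\tag{2}$$

The relaxed form of (2) is

$$\limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T\sum_{n=1}^Nu_n(t)\le M.\tag{3}$$

### B. Age of Information

The age starts at $x_n(1)=1$. It satisfies $x_n(t+1)=1$ if $u_n(t)=1$, and $x_n(t+1)=x_n(t)+1$ otherwise. We drop the index $n$ when discussing one sensor.

Cut $\{1,\dots,T\}$ after every transmission and call the pieces *blocks*. The ages in a block of length $\ell$ are $1,\dots,\ell$. Hence

$$\sum_{t=1}^T(2x(t)-1)=\sum_{\text{blocks}}\ell^2=\#\{(i,j): i,j\text{ lie in the same block}\}.\tag{4}$$

### C. Problem Formulation

The cost of a policy $\pi$ is

$$J(\pi)=\limsup_{T\to\infty}\frac1{NT}\,\mathbb E\sum_{t=1}^T\sum_{n=1}^Nx_n(t).$$

Let $\mathcal F_t$ be generated by all channel states up to slot $t$. A *non-anticipative* policy decides in slot $t$ from $\mathcal F_t$ and private randomness. A *predictive* policy may also use the entire future of the channels.

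**Problem 1 (Non-anticipative AoI).** $\mathrm{AoI}_{\rm NA}$ is the infimum of $J$ over non-anticipative policies satisfying (1) and (2).

**Problem 2 (Relaxed AoI).** $\mathrm{AoI}_{\rm LB}$ is the infimum of $J$ over non-anticipative policies satisfying (1) and (3). This is the LP bound of [1]. We write $\mathrm{AoI}_{\rm LB}(\beta)$ when $M$ and all $\mathcal E_n$ are multiplied by $\beta>0$.

**Problem 3 (Predictive AoI).** $\mathrm{AoI}_{\rm P}$ is the infimum of $J$ over predictive policies satisfying (1) and (2).

## IV. Prediction Gain in Markov Channels

### A. The Constant

Let $K(a)=(1-|a|)^+$ and $b_k=K^{*k}(0)$. The first values are $1,\frac23,\frac{11}{20},\frac{151}{315}$. The Fourier transform of $K$ is nonnegative, so the probability density $K^{*k}$ on $[-k,k]$ is largest at $0$. Thus $\frac1{2k}\le b_k\le1$. It follows that for each $\beta>0$ there is a unique $z\in(0,1)$ with

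$$\sum_{k\ge1}\Big(1-\frac1k\Big)b_kz^k=\frac1\beta.\tag{5}$$

With this $z$, define

$$C(\beta)=\sum_{k\ge1}b_kz^{k-1},\qquad C^*=C(1).$$

Numerically, $C^*\approx2.795$, $C(2)\approx2.12$ and $C(4)\approx1.73$.

For $f\in L^2[0,\infty)$, put

$$B(f)=1+2\int f(a)K(a)\,da+\iint f(a)f(b)K(a-b)\,da\,db.$$

The next lemma gives two descriptions of $C(\beta)$, one for each direction of the result.

**Lemma 1.** *Let $\beta>0$ and let $z$ satisfy (5).*

*(i) There is a bounded nonincreasing $h:[0,\infty)\to[0,\infty)$, vanishing on $[1,\infty)$, such that $C(\beta)=(h(0)+1/\beta)/z$ and*

$$h(a)-\int_0^\infty h(b)h(a+b)\,db=zK(a)\quad\text{for all }a\ge0.\tag{6}$$

*(ii) There is $g\in L^2[0,\infty)$ with $\|g\|^2=1/\beta$ and $B(g)=C(\beta)$.*

*Proof:* See Appendix A. ∎

### B. Removing Prediction

Fix a predictive policy and one sensor, with decisions $s(t)$ and ages $x(t)$. Define

$$p(t)=\mathbb E[s(t)\mid\mathcal F_t],\qquad a_t=\beta\sum_{i<t}p(i).$$

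A non-anticipative scheduler can compute the clock $a_{t+1}$ in slot $t$. The following inequality relates this clock to the age of the predictive policy.

**Lemma 2.** *Let $h\ge0$ be bounded, nonincreasing and square integrable on $[0,\infty)$. Let $\kappa(a)=h(a)-\int_0^\infty h(b)h(a+b)\,db$. Then, for every $T$,*

$$\mathbb E\sum_{i,j=1}^T\kappa(|a_i-a_j|)\le\Big(h(0)+\frac1\beta\Big)\,\mathbb E\sum_{t=1}^T(2x(t)-1).$$

*Proof:* Extend $h$ by zero to negative arguments, and set

$$y(a)=\sum_{i\le T}h(a-a_i),\qquad y_t=\sum_{i\le t}h(a_{t+1}-a_i),\qquad y_0=0.$$

Expanding the square gives

$$\sum_{i,j}\kappa(|a_i-a_j|)=\sum_{i,j}h(|a_i-a_j|)-\int y(a)^2\,da.\tag{7}$$

Since $h$ is nonnegative and nonincreasing on $[0,\infty)$, we have $y(a)\ge y_t$ on $[a_t,a_{t+1})$. Therefore

$$\int y(a)^2\,da\ge\beta\sum_{t\le T}p(t)\,y_t^2.\tag{8}$$

Consider a block of the predictive policy that has length $\ell$ and starts in slot $t+1$. Either $t=0$ or $s(t)=1$. The pairs $(i,j)$ whose larger index lies in this block contribute at most

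$$h(0)\ell^2+2\ell y_t\le\Big(h(0)+\frac1\beta\Big)\ell^2+\beta y_t^2$$

to the sum on the right of (7). Summing over blocks and using (8), we bound (7) by

$$\Big(h(0)+\frac1\beta\Big)\sum_{\text{blocks}}\ell^2+\beta\sum_{t\le T}(s(t)-p(t))\,y_t^2.$$

Each $y_t$ is bounded and $\mathcal F_t$-measurable, so the last sum has mean zero. Now apply (4). ∎

**Theorem 1.** *For every network and every $\beta>0$,*

$$\mathrm{AoI}_{\rm LB}(\beta)-\tfrac12\le C(\beta)\big(\mathrm{AoI}_{\rm P}-\tfrac12\big).$$

*In particular, $\mathrm{AoI}_{\rm P}\ge\mathrm{AoI}_{\rm LB}/C^*$.*

*Proof:* Fix a feasible predictive policy. Give each sensor an independent offset $\theta$, uniform on $[0,1)$. Let it transmit in slot $t$ exactly when $(a_t,a_{t+1}]$ meets $\theta+\mathbb Z$. This policy is non-anticipative.

Given the channel paths, it transmits in slot $t$ with probability at most $\beta p(t)$. Since $\omega(q(t))$ is $\mathcal F_t$-measurable,

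$$\mathbb E\,u(t)\le\beta\,\mathbb E\,s(t),\qquad \mathbb E[u(t)\omega(q(t))]\le\beta\,\mathbb E[s(t)\omega(q(t))].$$

So the policy is feasible for $\mathrm{AoI}_{\rm LB}(\beta)$.

Given the channel paths, slots $i$ and $j$ lie in the same block of the new policy with probability $K(a_i-a_j)$. Let $x'(t)$ denote its age. By (4), Lemma 1(i) and Lemma 2 with $\kappa=zK$,

$$\mathbb E\sum_{t\le T}(2x'(t)-1)\le C(\beta)\,\mathbb E\sum_{t\le T}(2x(t)-1).$$

Sum over the sensors, divide by $2NT$ and let $T\to\infty$. ∎

The proof uses neither the Markov property nor independence between the sensors.

### C. Tightness with One Slot of Lookahead

**Theorem 2.** *Fix $N\ge M\ge1$, $\beta>0$ and $\varepsilon>0$. There are a finite-state ergodic chain, positive power levels and positive budgets with the following property. When the sensors see independent copies of the chain, some policy $\pi$ that looks one slot ahead satisfies (1), (2) and*

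$$\mathrm{AoI}_{\rm LB}(\beta)\ge(C(\beta)-\varepsilon)\,J(\pi).$$

*Proof:* The proof is in Appendix B, and the idea is as follows. Long fades begin without warning, and their lengths depend on the recent fades. The predictive sensor updates just before each fade. The power levels are dual prices, chosen so that a non-anticipative sensor cannot do substantially better than spread its updates evenly over the slots where a fade may begin. ∎

**Corollary 1.** *For all $N\ge M\ge1$ and $\beta>0$, the supremum of $\mathrm{AoI}_{\rm LB}(\beta)/\mathrm{AoI}_{\rm P}$ over finite-state ergodic channels, power levels and budgets equals $C(\beta)$.*

Since $C(\beta)>1$ for every $\beta$, no fixed multiple of the power and bandwidth makes up for one slot of lookahead on all channels.

### D. Scheduling with the Hard Bandwidth Constraint

The policy of Theorem 1 meets the bandwidth constraint only on average. For $\beta=1$, it can be modified to meet (2).

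**Theorem 3.** *For every network,*

$$\mathrm{AoI}_{\rm NA}\le\min\Big\{2+\sqrt3,\ C^*\Big(1+\frac6{\sqrt M}\Big)\Big\}\,\mathrm{AoI}_{\rm P}.$$

*Proof:* See Appendix C. ∎

Since $\mathrm{AoI}_{\rm NA}\ge\mathrm{AoI}_{\rm LB}$, Theorem 2 shows that this factor cannot be lowered below $C^*$ for any $N$ and $M$.

## V. Prediction Gain in I.I.D. Channels

### A. A Factor of 5/4

The large gain of Theorem 2 requires channel memory. To show this, we replace a predictive policy by a randomized threshold policy that transmits no more often above any power level. The analysis needs the following inequality, in which $\phi(G)=G(1-\ln G)$.

**Lemma 3.** *Let $Y^*:(0,1)\to[1,\infty)$ be integrable, and let $R(v)=\int_0^v dw/Y^*(w)$. Then*

$$\int_0^1\frac{G\,dG}{R(\phi(G))}\le\frac58\int_0^1Y^*(w)\,dw.$$

*Proof:* See Appendix D. ∎

**Theorem 4.** *Suppose that each sensor's channel is i.i.d. over time. The laws may differ between sensors. Then $\mathrm{AoI}_{\rm LB}\le\frac54\,\mathrm{AoI}_{\rm P}$.*

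*Proof:* Fix a feasible predictive policy $\pi$ with $J(\pi)<\infty$.

*Step 1: Limiting statistics.* Order the states so that $\omega$ is nondecreasing. For one sensor, let $F_q=\Pr(q(t)\le q)$ and $F_0=0$. In each slot, use fresh randomness to draw a mark $U_t$ uniformly from $(F_{q(t)-1},F_{q(t)}]$. The marks are i.i.d. and uniform on $[0,1]$. Put

$$r_T(\alpha)=\frac1T\sum_{t\le T}\Pr(s(t)=1,\ U_t>\alpha).$$

Let $Y_T$ be the length of the block containing a uniformly chosen slot of $\{1,\dots,T\}$.

The functions $r_T$ are 1-Lipschitz, and $\mathbb EY_T$ is bounded by (4). Pass to a subsequence along which, for every sensor, $r_T\to r$ uniformly and $Y_T\to Y$ in law. Then $r(1)=0$, and

$$\sum_nr_n(0)\le M,\qquad \omega(1)r(0)+\sum_{q<Q}\big(\omega(q+1)-\omega(q)\big)r(F_q)\le\mathcal E.\tag{9}$$

By (4) and Fatou's lemma,

$$\frac1N\sum_n\frac{\mathbb EY_n+1}2\le J(\pi).\tag{10}$$

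*Step 2: A constraint on every predictive policy.* Consider the windows $\{i,\dots,i+k-1\}$ with $i+k\le T$. Exactly $\sum_{\rm blocks}(\ell-k)^+$ of them contain no transmission. A window whose marks all exceed $\alpha$ either contains no transmission or contains one with mark above $\alpha$. Each transmission lies in at most $k$ windows. Taking expectations and limits gives

$$(1-\alpha)^k\le\mathbb E(1-k/Y)^++k\,r(\alpha).\tag{11}$$

For $\alpha<1$, the left side is convex in $k$. The right side is linear between consecutive integers, because $Y$ is integer valued. So (11) holds for all real $k\ge0$.

Let $Y^*$ be the nonincreasing quantile function of $Y$, and define $R$ as in Lemma 3. Given $G\in(0,1)$ and $\lambda\ge0$, take $v=\phi(G)$, $k=Y^*(v)$ and $\alpha=1-e^{-\lambda}$. Then

$$\mathbb E(1-k/Y)^+=v-kR(v),\qquad e^{-\lambda k}+\lambda kG\ge\min_{b\ge0}(e^{-b}+bG)=v.$$

Substituting into (11) and dividing by $k$ yields

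$$R(\phi(G))\le r(1-e^{-\lambda})+\lambda G.\tag{12}$$

*Step 3: A target age distribution.* Define

$$\psi(G)=\min_{0\le\alpha\le1}\{r(\alpha)+\alpha G\},\qquad G_0=1,\qquad G_{k+1}=G_k-\psi(G_k).$$

The function $\psi$ is concave, nondecreasing and 1-Lipschitz, and $0\le\psi(G)\le G$.

Let $\Gamma$ solve $\Gamma'=-R(\phi(\Gamma))$ with $\Gamma(0)=1$. Since $0<R(\phi(G))\le\phi(G)$ on $(0,1]$, the solution stays positive and decreases to zero. It is convex, with slopes in $[-1,0]$.

By (12), $\Gamma'\ge-r(\alpha)-\lambda\Gamma$ for $\alpha=1-e^{-\lambda}$. Integrating over one unit of time gives

$$\Gamma(k+1)\ge(1-\alpha)\Gamma(k)-r(\alpha).$$

By continuity this also holds at $\alpha=1$, so $\Gamma(k+1)\ge\Gamma(k)-\psi(\Gamma(k))$. The map $G\mapsto G-\psi(G)$ is nondecreasing. Induction therefore gives $G_k\le\Gamma(k)$.

For a convex function, the error of the trapezoid rule on a unit interval is at most one eighth of the increase in slope. Together with Lemma 3, this gives

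$$\sum_{k\ge0}G_k\le\frac12+\frac18+\int_0^\infty\Gamma=\frac58+\int_0^1\frac{G\,dG}{R(\phi(G))}\le\frac54\cdot\frac{\mathbb EY+1}2.\tag{13}$$

*Step 4: A threshold policy with this distribution.* The numbers $\rho_k=\psi(G_k)=G_k-G_{k+1}$ are nonincreasing and sum to one. Put $\alpha_k=1-\rho_{k+1}/\rho_k$, with $\alpha_k=1$ if $\rho_k=0$. At age $k+1$, let the sensor transmit exactly when $U_t\le\alpha_k$.

This policy is non-anticipative. Its age is a renewal chain whose stationary probability at $k+1$ is $\rho_k$. Its average age is therefore $\sum_kG_k$.

When $\rho_k>0$, the threshold $\alpha_k$ is the slope of the chord of $\psi$ over $[G_{k+1},G_k]$. By concavity, $\alpha_k$ is nondecreasing in $k$. Given $\alpha$, let $j$ be the first index with $\alpha_j>\alpha$. The rate of transmissions with mark above $\alpha$ is

$$\sum_{k\ge j}\rho_k(\alpha_k-\alpha)=\psi(G_j)-\alpha G_j\le r(\alpha).$$

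If there is no such $j$, the rate is zero. By (9), these single-sensor policies together satisfy (1) and (3). The theorem follows from (10) and (13). ∎

The analysis of the predictive policy used independence over time only to bound from below the probability of a run of large marks. This gives an extension.

**Corollary 2.** *Suppose that each channel is either stochastically monotone in an ordering of the states by power, or reversible with nonnegative eigenvalues. Let $\mathrm{AoI}^{\rm iid}_{\rm LB}$ be the LP bound for i.i.d. channels with the same stationary laws. Then $\mathrm{AoI}_{\rm P}\ge\frac45\mathrm{AoI}^{\rm iid}_{\rm LB}$.*

*Proof:* Define the marks from the stationary law. The functions $r_T$ remain uniformly Lipschitz. The function $f(q)=\Pr(U_t>\alpha\mid q(t)=q)$ is nondecreasing and has stationary mean $1-\alpha$. By ergodicity, (11) follows if the stationary chain satisfies $\mathbb E\prod_{t=1}^kf(q(t))\ge(\mathbb Ef)^k$. Let $P$ be the transition operator.

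In the monotone case, the functions $f_1=f$ and $f_k=f\cdot Pf_{k-1}$ are nondecreasing. Chebyshev's association inequality gives $\mathbb Ef_k\ge\mathbb Ef\,\mathbb Ef_{k-1}$, as required.

In the reversible case, $A=\sqrt f\,P\sqrt f$ is positive semidefinite, and the expectation equals $\langle\sqrt f,A^{k-1}\sqrt f\rangle$. For $\mathbb Ef>0$, Jensen's inequality bounds this below by $\mathbb Ef\,(\langle f,Pf\rangle/\mathbb Ef)^{k-1}\ge(\mathbb Ef)^k$.

Steps 3 and 4 are then applied to the i.i.d. channels. ∎

### B. A Two-State Example

**Theorem 5.** *For $N=M=1$, there are a two-state i.i.d. channel and a power budget with $\mathrm{AoI}_{\rm LB}>1.12\,\mathrm{AoI}_{\rm P}$.*

*Proof:* See Appendix E. ∎

## VI. Conclusions

We determined how far channel prediction can improve on the LP bound of [1]. The worst-case factor over finite-state Markov channels is $C^*\approx2.795$. Over i.i.d. channels it lies between $1.12$ and $1.25$. Thus the passage from i.i.d. to Markov fading greatly increases the possible value of lookahead.

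The chains of Theorem 2 are specially constructed and have many states. The sharp factor for a fixed number of states remains open. So do the exact i.i.d. constant and the worst case of $\mathrm{AoI}_{\rm NA}/\mathrm{AoI}_{\rm P}$ for fixed $M<N$.

## Appendix A: Proof of Lemma 1

Set $h_0=0$ and, for $a\ge0$,

$$h_{j+1}(a)=zK(a)+\int_0^\infty h_j(b)h_j(a+b)\,db.$$

By induction, the $h_j$ increase with $j$, and each is nonincreasing and vanishes on $[1,\infty)$. Their integrals satisfy $m_{j+1}=(z+m_j^2)/2$, so $m_j\le m:=1-\sqrt{1-z}<1$. Also $h_{j+1}(0)\le z+mh_j(0)$, so $h_j(0)\le z/(1-m)$. By monotone convergence, the limit $h$ satisfies (6).

Extend $h$ by zero to negative arguments. Then (6) says that $zK=h+\tilde h-h*\tilde h$ almost everywhere. In Fourier terms,

$$1-z\hat K=|1-\hat h|^2,\qquad|\hat h|\le m<1.$$

Put $g=\sum_{k\ge1}h^{*k}$. Take logarithms and reciprocals in the last identity and expand in power series. Uniqueness of the Fourier transform gives, almost everywhere,

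$$\sum_{k\ge1}\frac{z^kK^{*k}}k=\sum_{k\ge1}\frac{h^{*k}+\tilde h^{*k}}k,\qquad \sum_{k\ge1}z^kK^{*k}=g+\tilde g+g*\tilde g.\tag{14}$$

All the series converge uniformly and in $L^1$. The convolution of two $L^2$ functions is continuous. Hence $h$ is continuous on $[0,\infty)$ by (6), and for $k\ge2$ the function $h^{*k}$ is continuous and vanishes at $0$. Letting the argument decrease to $0$ in (14), we get

$$h(0)=\sum_k\frac{b_kz^k}k,\qquad h(0)+\|g\|^2=\sum_kb_kz^k=zC(\beta).$$

By (5), $\|g\|^2=1/\beta$. This proves (i).

Finally, convolve the second identity of (14) with $K$, add $K$ to both sides, and evaluate at $0$. The result is $C(\beta)=B(g)$, which proves (ii). ∎

## Appendix B: Proof of Theorem 2

*Step 1: Fade lengths.* The functional $B$ is continuous on $L^2$. By Lemma 1(ii), there is a continuous, compactly supported $f$ on $[0,\infty)$ with $\beta\|f\|^2<1$ and $B(f)>C(\beta)-\varepsilon/2$.

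For a large integer $L$, put $\delta=1/(\beta L)<1$ and $f_k=\beta f(k/L)$ for $k\ge1$. Since $\delta\sum_kf_k^2\to\beta\|f\|^2$ as $L\to\infty$, we may assume that $\delta\sum_kf_k^2\le1$.

Let $\xi_1,\dots,\xi_\nu$ be independent Bernoulli variables of mean $\delta$. Define recursively

$$m_j=c_j+\sum_{k=1}^{j-1}f_k\eta_{j-k},\qquad\eta_j=(\xi_j-\delta)m_j,\qquad c_j=\Big(1-\delta(1-\delta)\sum_{k=1}^{j-1}f_k^2\Big)^{1/2}.$$

The variable $m_j$ depends only on $\xi_1,\dots,\xi_{j-1}$, so the $\eta_j$ are martingale differences. By induction, $\mathbb Em_j^2=1$ and $\mathbb E\eta_j^2=\delta(1-\delta)$.

Put $\mu_j=\xi_jm_j$, so that $\mathbb E\mu_j^2=\delta$. With $w_0=1$ and $w_k=f(k/L)/L$ for $k\ge1$, we have

$$\mu_j=\delta c_j+\sum_{k=0}^{j-1}w_k\eta_{j-k}.$$

Discarding the nonnegative contribution of the means gives

$$\mathbb E\sum_{j,j'}\mu_j\mu_{j'}K\Big(\frac{j-j'}L\Big)\ge\delta(1-\delta)\sum_{i=1}^\nu\sum_{k,k'=0}^{\nu-i}w_kw_{k'}K\Big(\frac{k-k'}L\Big).$$

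Divide the right side by $\nu\delta$, let $\nu\to\infty$, and then let $L\to\infty$. The limit is $B(f)$, by convergence of Riemann sums. Since $K\ge0$, we can fix $L$ and $\nu$ such that

$$\mathbb E\sum_{j,j'}|\mu_j||\mu_{j'}|K\Big(\frac{j-j'}L\Big)\ge\Big(C(\beta)-\frac\varepsilon2\Big)\nu\delta.\tag{15}$$

From now on, only a scale parameter $D$ tends to infinity. Set $D_j=\xi_j(1+\lfloor D|m_j|\rfloor)$, so that $D|\mu_j|\le D_j\le D|\mu_j|+1$.

*Step 2: The channel.* Time consists of independent, identically distributed frames. Each slot is of type *live*, *fade* or *closing*. A frame contains, in order:

1. one fade slot, included with probability $1/2$;
2. for $j=1,\dots,\nu$, a live slot followed by a run of $D_j$ fade slots;
3. one closing slot.

The channel state is the word of slot types from the start of the frame through the current slot. This is a finite irreducible Markov chain. It is aperiodic, because frames of lengths $\nu+1$ and $\nu+2$ both occur. The mean frame length $\Lambda$ is $\Theta(D)$. An incomplete first frame does not affect long-run averages, so we ignore it.

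For slots $i\le j$ of one frame, let $\lambda(i,j)$ be the number of live slots among $i,\dots,j-1$. Call the pair $(i,j)$ *marked* if $\lambda(i,j)<L$. Let $W_t$ be the number of marked pairs with $i\le t<j$. Define the power level by

$$\omega(q(t))=1+\mathbb E[W_t\mid q(1),\dots,q(t)].$$

The frames are independent, so the right side depends only on $q(t)$.

*Step 3: The lookahead policy.* Sensor 1 transmits in every closing slot and in every live slot that is followed by a fade slot. Each of its blocks contains at most one of the runs $D_j$ and at most $\nu+2$ other slots. By the renewal reward theorem, its average age is

$$\frac{D^2\nu\delta/2+O(D)}\Lambda=\Theta(D).\tag{16}$$

In a closing slot, $W_t=0$. In each live slot, the sensor transmits with conditional probability $\delta$ given the channel history. Its average power is therefore

$$\mathcal E_1:=\frac1\Lambda\Big(1+\nu\delta+\delta\,\mathbb E\sum_{\rm marked}\lambda(i,j)\Big),$$

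where the sum is over one frame. We take this value as its budget.

*Step 4: Non-anticipative policies.* Under any policy, $x(j)$ is the number of $i\le j$ with no transmission among $i,\dots,j-1$. Hence

$$x(j)\ge\sum_{i:\,(i,j)\text{ marked}}\Big(1-\sum_{t=i}^{j-1}u(t)\Big).$$

Summing over $j\le T$, the subtracted terms total at most $\sum_{t\le T}W_tu(t)$. For a non-anticipative policy, $\mathbb E[W_tu(t)]\le\mathbb E[\omega(q(t))u(t)]$.

Suppose that such a policy uses average power at most $\beta\mathcal E_1$. Since $\beta\delta=1/L$, the average age of sensor 1 is at least

$$\frac{\mathbb E\,\#\{\text{marked pairs}\}}\Lambda-\beta\mathcal E_1=\frac1\Lambda\Big(\mathbb E\sum_{i\le j}K\Big(\frac{\lambda(i,j)}L\Big)-O(1)\Big).$$

A slot of run $j$ and a slot of run $j'$ are separated by $|j-j'|$ live slots. So the last sum is at least $\frac12\sum_{j,j'}D_jD_{j'}K((j-j')/L)$. By (15), the average age is at least

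$$\frac{(C(\beta)-\varepsilon/2)\,D^2\nu\delta/2-O(1)}\Lambda.\tag{17}$$

*Step 5: The other sensors.* Give every other sensor the budget $\max_q\omega(q)$. The lookahead policy serves these sensors cyclically, one at a time, in the slots that sensor 1 leaves free. Sensor 1 never transmits in three consecutive slots, so their ages are at most $3N$. This policy satisfies (1) and (2).

The other sensors contribute $O(1)$ to $J(\pi)$, while (16) is $\Theta(D)$. Comparing (16) and (17) for large $D$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

Fix a feasible predictive policy and take $\beta=1$. Constraint (2) gives $\sum_np_n(t)\le M$ almost surely.

*First bound.* In each slot, lay half-open intervals of lengths $p_1(t),\dots,p_N(t)$ end to end. Schedule the sensors whose intervals meet a fresh uniform shift of $\mathbb Z$. At most $M$ sensors are scheduled, and sensor $n$ is scheduled with conditional probability $p_n(t)$. So (1) and (2) hold.

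Given the channel paths, slots $i\le j$ share a block with probability $\prod_{t=i}^{j-1}(1-p(t))\le e^{-(a_j-a_i)}$. Apply Lemma 2 with $h(a)=ce^{-a}$, for which $\kappa(a)=(c-c^2/2)e^{-a}$. The mean of (4) increases by a factor of at most $(1+c)/(c-c^2/2)$. At $c=\sqrt3-1$, this equals $2+\sqrt3$.

*Second bound.* Treat the transmissions of the policy in Theorem 1 as requests. When a slot has more than $M$ requests, serve a uniformly chosen set of $M$ and drop the rest. Drops do not change later requests. Again (1) and (2) hold.

Fix a sensor, and condition on the channel paths and on its offset. The number $Z_t$ of other requests in slot $t$ is a sum of independent Bernoulli variables. Its mean and variance are at most $M$. By Cantelli's inequality, $Z_t$ is stochastically dominated by $M+V$, where

$$\Pr(V\ge d)=\frac M{M+d^2}\quad(d\ge0),\qquad\mathbb EV\le2\sqrt M.$$

Given all requests, the sensor's requests are dropped independently, with probabilities $(1-M/(Z_t+1))^+$. By Hölder's inequality, any $k$ specified requests are all dropped with probability at most

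$$e_k=\mathbb E\Big(\frac{V+1}{M+V+1}\Big)^k,\qquad\text{and}\qquad\sum_{k\ge1}e_k=\frac{\mathbb EV+1}M\le\frac3{\sqrt M}.$$

Let $\ell_1,\ell_2,\dots$ be the lengths of the blocks cut by the requests. Blocks $i$ and $j$ merge only if the $|i-j|$ requests between them are dropped. The conditional mean of (4) after dropping is thus at most

$$\sum_{i,j}\ell_i\ell_je_{|i-j|}\le\Big(1+\frac6{\sqrt M}\Big)\sum_i\ell_i^2.$$

Combining this with the proof of Theorem 1 gives the second bound. ∎

## Appendix D: Proof of Lemma 3

Let $S(s)=s+\frac18s^{3/2}+\frac35s^2$. We first show that

$$1+2S(s)-S'(s)\le s\sqrt{5S(s)/2}\quad\text{for }s>0.\tag{18}$$

With $s=t^2$, this reads

$$96t^3+20t^2+64t-15\le t^2\sqrt{9600t^2+2000t+16000}.$$

For $t\le1/6$, the left side is negative. The square of the right side minus the square of the left side equals

$$(6t-1)(3t-2)^2\big[t(7t^2-23t+21)+54\big]+t^4(6t^2-31t+45)+t^2(18t^2-39t+30)+(60t-9).$$

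The three quadratics written in expanded form have negative discriminants. So the expression is positive for $t\ge1/6$, which proves (18).

Now put

$$I(s)=\exp\int_1^s\frac{d\sigma}{S(\sigma)},\qquad H(s)=e^{-s}\sqrt{S(s)/I(s)}.$$

Then $I'=e^{-2s}/H^2$, and $H(s)\to0$ as $s\to\infty$. By (18),

$$-H'=H\,\frac{1+2S-S'}{2S}\le se^{-s}\sqrt{\frac5{8I}}.\tag{19}$$

Write $\bar Y(\sigma)=Y^*((1+\sigma)e^{-\sigma})$. A change of variable gives

$$R(\phi(e^{-s}))=\int_s^\infty\frac{\sigma e^{-\sigma}}{\bar Y(\sigma)}\,d\sigma.$$

Integrating (19) over $[s,\infty)$ and applying the Cauchy–Schwarz inequality, we obtain

$$H(s)^2\le\frac58\,R(\phi(e^{-s}))\int_s^\infty\frac{\sigma e^{-\sigma}\bar Y(\sigma)}{I(\sigma)}\,d\sigma.$$

Substitute $G=e^{-s}$ and exchange the order of integration. Since $\int_0^\sigma I'\le I(\sigma)$,

$$\int_0^1\frac{G\,dG}{R(\phi(G))}\le\frac58\int_0^\infty I'(s)\int_s^\infty\frac{\sigma e^{-\sigma}\bar Y(\sigma)}{I(\sigma)}\,d\sigma\,ds\le\frac58\int_0^\infty\sigma e^{-\sigma}\bar Y(\sigma)\,d\sigma.$$

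The last integral is $\int_0^1Y^*$. ∎

## Appendix E: Proof of Theorem 5

Let a slot be good with probability $\epsilon$. A transmission uses power $\epsilon$ in a good slot and power $1$ in a bad slot. Put $\tau=\ln4$.

The predictive policy transmits in every good slot. It splits each gap of length $X$ between good slots into $\lceil\epsilon X/\tau\rceil$ blocks, as equal as possible. As $\epsilon\to0$, the variable $\epsilon X$ converges in law and in all moments to a unit exponential $Z$. Since $\mathbb E\lceil Z/\tau\rceil-1=1/3$, the average power is $\mathcal E=\epsilon(1/3+o(1))$. Take this as the budget. By the renewal reward theorem, $\epsilon$ times the average age tends to

$$\mathbb E\frac{Z^2}{2\lceil Z/\tau\rceil}=1-\sum_{k\ge1}\frac{4^{-k}(1+k\tau+k^2\tau^2/2)}{k(k+1)}<0.479.$$

The first five terms of the sum already give this inequality.

For a non-anticipative policy, the channel state in slot $t$ is independent of $x(t)$. Hence

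$$\Pr(x(t+1)>k+1)\ge(1-\epsilon)\Pr(x(t)>k)-\Pr(u(t)=1,\ \text{slot }t\text{ is bad}).$$

Let $G_k$ be the lower limit of the time average of $\Pr(x(t)>k)$. Then $G_0=1$ and $G_{k+1}\ge(1-\epsilon)G_k-\mathcal E$, so

$$G_k\ge(1+\mathcal E/\epsilon)(1-\epsilon)^k-\mathcal E/\epsilon.$$

Summing over $k\le\tau/\epsilon$ gives

$$\liminf_{\epsilon\to0}\ \epsilon\,\mathrm{AoI}_{\rm LB}\ge\int_0^\tau\Big(\frac43e^{-a}-\frac13\Big)da=1-\frac{\ln4}3>0.537.$$

Since $0.537/0.479>1.12$, any sufficiently small $\epsilon$ proves the theorem. ∎

## References

[1] H. Tang, J. Wang, L. Song and J. Song, "Minimizing age of information with power constraints: Multi-user opportunistic scheduling in multi-state time-varying channels," arXiv:1912.05947.

[2] H. Tang, J. Wang, L. Song and J. Song, "Scheduling to minimize age of information in multi-state time-varying networks with power constraints," Allerton, 2019, arXiv:1908.01334.

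[3] Y. Hong, X. Zhang, Q. Xie, Y. Chen and W. Wang, "Achieving an $O(1/N)$ optimality gap in average-reward weakly-coupled MDPs," arXiv:2609.38132.

[4] N. Zamir and I-H. Hou, "Restless bandits with individual penalty constraints: Near-optimal indices and deep reinforcement learning," arXiv:2604.04101.

[5] I. Kadota, A. Sinha and E. Modiano, "Scheduling algorithms for optimizing age of information in wireless networks with throughput constraints," *IEEE/ACM Trans. Netw.*, 2019.

[6] R. V. Bhat, R. Vaze and M. Motani, "Throughput maximization with an average age of information constraint in fading channels," arXiv:1911.07499.

[7] K. Saurav and R. Vaze, "Minimizing the sum of age of information and transmission cost under stochastic arrival model," arXiv:2104.10905.

[8] Y.-H. Tseng and Y.-P. Hsu, "Online energy-efficient scheduling for timely information downloads in mobile networks," arXiv:1901.03137.

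[9] Z. Liu, K. Zhang, B. Li, Y. Sun, Y. T. Hou and B. Ji, "Learning-augmented online minimization of age of information and transmission costs," arXiv:2403.02573.

[10] Y.-P. Hsu and Y.-H. Tseng, "Timely information updating for mobile devices without and with ML advice," arXiv:2512.17381.

[11] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, 1949.

[12] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971, Chs. XII and XVIII.

[13] T. P. Hill and R. P. Kertz, "A survey of prophet inequalities in optimal stopping theory," *Contemp. Math.*, vol. 125, 1992.

[14] E. Lee and S. Singla, "Optimal online contention resolution schemes via ex-ante prophet inequalities," ESA, 2018.
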